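# Limits on Pricing Equilibrium with a Budgeted Buyer and Multi-Item Vendors

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Lev and Strangway [4] study single-item vendors who post prices to one buyer with a budget. For additive and submodular buyers, they show that their *relative valuation constraint* yields a market clearing pure Nash equilibrium, and they ask what happens when vendors own several items. We show that their guarantee then fails, and we measure by how much.

For an additive buyer, we give a four-item market that satisfies the constraint and has no $\alpha$-approximate pure equilibrium for any $\alpha<\sqrt2$. When the budget is a fraction $\beta<1$ of the total value, the best factor that can be guaranteed for *market clearing* approximate equilibria is exactly $2-\beta$.

Our main result concerns submodular buyers. For every $n\ge2$ and $\varepsilon\in(0,1)$, we construct a market with $n$ vendors that satisfies the constraint, in which every vendor can capture a $1-\varepsilon$ fraction of the budget against any prices of its rivals. Hence no approximation factor below $n$ can be guaranteed. This is tight for markets in which marginal values are positive and each vendor's marginal values sum to more than an equal share of the budget. The construction uses values far above the budget and a number of items exponential in $n$. We prove that exponentially many items are necessary for this capture property when $\varepsilon\le1/n^2$.

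**Keywords:** pricing, budget, multi-item vendors, approximate Nash equilibrium

## 1 Introduction

A customer with limited funds puts all of her suppliers in competition, even those selling unrelated goods. Money spent at one store is unavailable to the next. A vendor who knows the customer well, as online vendors often do, can therefore profit by setting prices that make her abandon other purchases.

Borodin, Lev and Strangway [4] modelled this by adding a budget to the pricing game of Babaioff, Nisan and Paes Leme [1]. They found that the competition can settle. If the items' marginal values are close enough to one another, there is a pure Nash equilibrium (PNE) in which everything is sold and every item leaves the buyer the same marginal utility.

Their vendors hold one item each. Among the open directions in [4] are which equilibria exist when vendors hold many items, even for an additive buyer, and whether a budgeted submodular buyer can leave such a market with no equilibrium.

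A vendor with several items has new options. It can spread a price increase so that dropping one of its items saves too little. It can also give some items away and withhold others, changing what the remaining goods are worth. One might still hope that the equilibrium of [4] survives approximately, with no vendor able to gain much. We determine limits on this hope.

### 1.1 Our Contributions

Call a price vector an $\alpha$-PNE if no vendor can multiply its revenue by more than $\alpha$. All our results hold for every tie-breaking rule of the buyer.

We start with additive valuations, where any instability is due to the budget. We give a four-item market satisfying the relative valuation constraint in which merging two vendors leaves no $\alpha$-PNE with $\alpha<\sqrt2$ (Theorem 1). We then settle the market clearing version of the question. If the budget is a fraction $\beta<1$ of the total value, prices proportional to values form a market clearing $(2-\beta)$-PNE (Theorem 2). For every $\beta$, no smaller factor can be guaranteed while selling all items, even if only one vendor has several items (Theorem 3).

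We next turn to submodular valuations and our main result (Theorem 4). We construct a coverage valuation in which all items have the same marginal value, so the relative valuation constraint holds. Yet each of the $n$ vendors can answer any prices by taking a $1-\varepsilon$ fraction of the budget.

Dividing the budget equally gives an $n$-PNE whenever marginal values are positive and each vendor's marginal values sum to more than its share. Our construction shows that this elementary guarantee is the best possible for such markets (Corollary 1).

The construction has very large values and many items. We show that for $\varepsilon\le1/n^2$, the number of items per vendor needed for its capture property is $(1/\varepsilon)^{\Theta(n)}$ (Theorem 5).

### 1.2 Previous work

Without a budget, Babaioff et al. [1] prove that single-item vendors always have an efficient PNE. Lev et al. [9] allow several items per vendor and give a submodular example with two vendors and no PNE. Babaioff, Paes Leme and Sivan [2] also find non-existence with multi-item vendors. Such examples remain valid under a budget too large to matter, so mere non-existence for submodular buyers is not new. Our concern is with binding budgets, under the hypothesis of [4], and with the size of the unavoidable gain from deviating.

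Bhawalkar et al. [3] study single-item sellers with costs and a budgeted platform. They obtain approximate equilibria by having the platform buy greedily by value per unit price. Prices proportional to values appear in their constructions, as they do in our Theorem 2. Our buyer optimizes exactly.

The closest lower bound we know is due to Chaudhury et al. [6], for divisible data sold to many budgeted buyers with linear utilities. They rule out $1.363$-approximate equilibria under linear prices. They also rule out exact equilibria under convex prices, by showing that each of two sellers can always reply so as to earn more than half of the money. Our main theorem has this second form, with one buyer, any number of vendors, and almost all of the money. Further non-existence results for divisible goods appear in [7].

We borrow two ideas. Lemma 3 is a quantitative version of the known fact that strictly monotone preferences over sets have coverage representations, which goes back to Kreps [8] (see also [5]). Our use of residues to let any player make itself the winner is in the spirit of the modulo games of implementation theory [10]. The added difficulty here is that the buyer, rather than the rivals, decides which of the rivals' items count, and her valuation must be monotone.

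## 2 Preliminaries

A set $N$ of $m$ indivisible items is partitioned into nonempty sets $A_1,\dots,A_n$. Vendor $k$ owns $A_k$ and sets a price $p_j\ge0$ for each $j\in A_k$. We write $p(S)=\sum_{j\in S}p_j$. The model of [4] is the case where every $A_k$ is a singleton.

### 2.1 The Buyer

The buyer has a budget $B>0$ and a monotone valuation $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. The *marginal value* of item $j$ is $v_N(j)=v(N)-v(N\setminus\{j\})$. We use three classes of valuations.

- **Additive:** $v(S)=\sum_{j\in S}v_j$, with all $v_j>0$.
- **Coverage:** $v(S)=\sum_{T\subseteq N:\,T\cap S\ne\emptyset}w_T$ for some weights $w_T\ge0$.
- **Submodular:** $v(S\cup\{j\})-v(S)\ge v(T\cup\{j\})-v(T)$ whenever $S\subseteq T$ and $j\notin T$.

Each class is contained in the next.

A set $S$ is *affordable* if $p(S)\le B$. The buyer purchases an affordable set $X_{\mathbf p}$ that maximizes her utility $u_b(S)=v(S)-p(S)$, breaking ties by an arbitrary fixed rule. A vendor can *withhold* an item by pricing it above $B$.

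### 2.2 Vendor Utility and Equilibrium

Vendor $k$ earns $u_k(\mathbf p)=p(X_{\mathbf p}\cap A_k)$. For $\alpha\ge1$, the vector $\mathbf p$ is an **$\alpha$-PNE** if
$$u_k(\mathbf p'_k,\mathbf p_{-k})\le\alpha\,u_k(\mathbf p)$$
for every vendor $k$ and every repricing $\mathbf p'_k$ of $A_k$. A PNE is a $1$-PNE. As in [4], $\mathbf p$ is *market clearing* if $X_{\mathbf p}=N$ and all prices are positive.

**Definition 1.** A market satisfies the *relative valuation constraint* if $\sum_jv_N(j)>B$ and, for every item $i$,
$$B>\sum_{j\ne i}\bigl(v_N(j)-v_N(i)\bigr).$$

We have included in the definition the assumption that the budget binds. Under this constraint, single-item vendors facing a submodular buyer have a market clearing PNE [4, Theorems 1 and 3]. We use that result only for comparison.

## 3 Additive Valuations

An additive buyer with no budget treats every item separately, so it is irrelevant who owns what. With a budget, ownership matters.

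### 3.1 One Merger Can Remove Every PNE

**Example 1.** Let $B=4$, and let items $a,b,c,e$ have values $8,8,8,11$. The relative valuation constraint holds, and with four separate vendors the equilibrium of [4] is $(\frac14,\frac14,\frac14,\frac{13}4)$. Now let vendor 1 own both $a$ and $b$, while vendor 2 owns $c$ and vendor 3 owns $e$.

**Theorem 1.** *The three-vendor market of Example 1 has no $\alpha$-PNE with $\alpha<\sqrt2$.*

*Proof.* An affordable set of $t+1$ items gives utility at least $8t+4$, and a set of $t$ items gives at most $8t+3$. So among affordable sets, the buyer always prefers one with more items. Suppose $\mathbf p$ is an $\alpha$-PNE with $\alpha<\sqrt2$, and let $X=X_{\mathbf p}$.

Vendor 1 can earn at least 1 by pricing both its items at 1. Indeed, if $\{c,e\}$ is affordable, then one of $c,e$ costs at most 2, so the buyer takes at least three items. Otherwise she takes at least two items, and not the pair $\{c,e\}$. Hence $u_1(\mathbf p)>0$, and by symmetry we may assume $a\in X$ and $p_a>0$.

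Both $c$ and $e$ lie in $X$. If $j\in\{c,e\}$ did not, its vendor could ask $p_a/2$. Exchanging $a$ for $j$ would then give an affordable set better than $X$, and so better than every affordable set without $j$. That vendor's revenue would rise from zero to a positive amount. Two cases remain.

*Case 1: $X=N$.* Assume $p_a\ge p_b$, and let $s=4-p(N)$ be the unspent budget. Suppose vendor 3 asks any price below $\min\{p_e+p_a+s,\ p_a+3\}$. Then $\{b,c,e\}$ is affordable and better than $\{a,b,c\}$, which is the best set without $e$. So $e$ is sold, and therefore
$$\alpha p_e\ge\min\{p_e+p_a+s,\ p_a+3\}.$$
As $\alpha<3/2$, either $p_e>2(p_a+s)$ or $p_e>2$. Put $z=p_a+p_b+s=4-p_c-p_e$. Both alternatives give $p_e>z$.

Let vendor 1 price each of its items at $(z+p_e)/2$. Now $\{a,b,c\}$ costs exactly 4, while $\{a,c,e\}$ and $\{b,c,e\}$ each cost $4+(p_e-z)/2>4$. So the buyer takes both $a$ and $b$. Vendor 1 earns $z+p_e>2z\ge2u_1(\mathbf p)$, a contradiction.

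*Case 2: $X=\{a,c,e\}$.* Here $p_b\ge p_a$, since otherwise the buyer would exchange $a$ for $b$.

Suppose vendor 2 asks any price below $p_a$. The best affordable set without $c$ has at least two items, as $\{a,e\}$ is affordable. It therefore contains $a$ or $b$, and exchanging that item for $c$ makes it cheaper and strictly better. So $c$ is sold, which gives $\alpha p_c\ge p_a$.

Suppose instead that vendor 1 asks a common price below $\min\{p_a,p_c\}$ for its two items. Then $\{a,b,e\}$ is affordable and better than both $\{a,c,e\}$ and $\{b,c,e\}$. So both $a$ and $b$ are sold. Hence
$$\alpha p_a\ge2\min\{p_a,p_c\}\ge2p_a/\alpha,$$
contradicting $\alpha<\sqrt2$. ∎

### 3.2 The Exact Factor for Market Clearance

We now ask how stable prices can be if everything is to be sold. This subsection does not assume the relative valuation constraint.

**Theorem 2.** *Let $v$ be additive and $B=\beta v(N)$ with $0<\beta<1$. For any ownership of the items, the prices $p_j=\beta v_j$ form a market clearing $(2-\beta)$-PNE.*

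*Proof.* The set $N$ costs $B$ and every item gives positive utility, so everything is sold. Fix a vendor $k$ and let $V=v(A_k)$. Its revenue is $\beta V$.

Suppose that after a deviation it earns $R$, and the buyer leaves unsold rival items of total value $D$. The budget gives
$$R\le\beta(V+D).$$
The buyer could still purchase $N\setminus A_k$. Her choice is at least as good, so
$$R\le V-(1-\beta)D.$$
Adding these inequalities with weights $1-\beta$ and $\beta$ gives $R\le(2-\beta)\beta V$. ∎

**Theorem 3.** *For every $\beta\in(0,1)$ and $1\le\alpha<2-\beta$, there is an additive market with $B=\beta v(N)$ in which no $\alpha$-PNE sells all items. Only one vendor in this market owns more than one item.*

Put $\theta=\alpha-1$. Choose an integer $K\ge4$ such that $\kappa=1-1/K$ satisfies $\kappa-\theta>\beta$. The market has layers $N_0,\dots,N_L$, where $L\ge1$ will be chosen later. Layer $\ell$ consists of $K^{L+1-\ell}$ items, each of value $K^{\ell-L-1}$. Thus every layer has total value 1, and no item is worth more than $1/4$. The budget is $B=\beta(L+1)$. Vendor 1 owns $N_0$, and every other item has its own vendor.

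Suppose $\mathbf p$ is an $\alpha$-PNE that sells all items. Then $p(N)\le B$, and $p_j\le v_j$ for every $j$. Let $r_\ell=p(N_\ell)$. The following two lemmas show that the bottom layer cannot be too cheap, and that each layer pushes up the price of the next.

**Lemma 1.** $r_0\ge\beta/32$.

*Proof.* Let $O=N\setminus N_0$ and $U=v(O)-p(O)$. No subset of $O$ gives utility above $U$. Let vendor 1 reprice each of its items at $\beta v_j/4$. We claim that some affordable set now gives utility at least $U+1/4$.

If $p(O)\le B-\beta/4$, the set $N$ does. Otherwise $p(O)>\beta L=\beta v(O)$. Order $O$ by decreasing $p_j/v_j$, and let $P$ be the shortest prefix with $v(P)\ge1/4$. Then $v(P)\le1/2$ and $p(P)\ge\beta v(P)\ge\beta/4$. So $N\setminus P$ is affordable, and its utility is at least
$$U-\tfrac12+\bigl(1-\tfrac\beta4\bigr)\ge U+\tfrac14.$$

The buyer must therefore take items of total value at least $1/4$ from $N_0$, paying vendor 1 at least $\beta/16$. The lemma follows because $\alpha<2$. ∎

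**Lemma 2.** *For $1\le\ell\le L$, we have $\theta r_\ell\ge r_{\ell-1}(\kappa-r_\ell)$.*

*Proof.* Fix $j\in N_\ell$ and write $p_j=xv_j$, where $x\in[0,1]$. Let $P$ consist of the $\lfloor(1-x)K\rfloor$ most expensive items of $N_{\ell-1}$. Each has value $v_j/K$, so
$$(\kappa-x)v_j\le v(P)\le v_j-p_j,\qquad p(P)\ge r_{\ell-1}v(P).$$

Let $W=v(N)-p(N)$. Every set without $j$ gives utility at most $W-(v_j-p_j)$. If the price of $j$ rises by $\delta<p(P)$, then $N\setminus P$ is affordable and gives utility
$$W-\delta-v(P)+p(P)>W-(v_j-p_j).$$
So $j$ is still sold. It follows that $\theta p_j\ge p(P)$, which also holds trivially if $p(P)=0$.

Hence $\theta x\ge r_{\ell-1}(\kappa-x)$. The average of $x$ over $j\in N_\ell$ is $r_\ell$, and averaging proves the lemma. ∎

*Proof of Theorem 3.* By the two lemmas and induction, every $r_\ell$ is positive, and
$$\frac1{r_\ell}\le\frac\theta\kappa\cdot\frac1{r_{\ell-1}}+\frac1\kappa\qquad(1\le\ell\le L).$$
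Iterating gives
$$\frac1{r_\ell}\le\Bigl(\frac\theta\kappa\Bigr)^{\ell}\frac{32}\beta+\frac1{\kappa-\theta}.$$
Fix $\gamma$ with $\beta<\gamma<\kappa-\theta$. Since $\theta<\kappa$, there is an $\ell_0$, independent of $L$ and $\mathbf p$, such that $r_\ell\ge\gamma$ whenever $\ell_0\le\ell\le L$. Then
$$\gamma(L+1-\ell_0)\le p(N)\le\beta(L+1),$$
which is false for large $L$. ∎

## 4 Monotone Submodular Valuation Functions

No vendor can ever earn more than $B$. So any prices at which each vendor earns $B/n$ form an $n$-PNE, and such prices are easy to find when the items are valuable enough.

**Proposition 1.** *Let $v$ be submodular. Suppose $v_N(j)>0$ for every item $j$, and $\sum_{j\in A_k}v_N(j)>B/n$ for every vendor $k$. Then there is a market clearing $n$-PNE.*

*Proof.* Each vendor divides a total price of $B/n$ among its items in proportion to their marginal values. Then every set is affordable, and $0<p_j<v_N(j)$ for all $j$. By submodularity, adding a missing item to any set strictly raises its utility. So the buyer takes $N$, and each vendor earns $B/n$. ∎

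This argument ignores the vendors' incentives altogether. Nevertheless, its bound cannot be improved.

### 4.1 Every Vendor Can Take Almost Everything

**Theorem 4.** *Let $n\ge2$, $\varepsilon\in(0,1)$ and $B>0$. There is a market with a coverage valuation and $n$ vendors, each owning fewer than $n\lceil n/\varepsilon\rceil^{2n}$ items, such that:*

1. *All marginal values $v_N(j)$ are equal and exceed $B$. In particular, the relative valuation constraint holds.*
2. *For every vendor $k$ and all rival prices $\mathbf p_{-k}$, some reply $\mathbf p_k$ earns $u_k(\mathbf p_k,\mathbf p_{-k})=(1-\varepsilon)B$.*

*Consequently, at every price vector some vendor can gain at least $(1-\varepsilon-1/n)B$, and there is no $\alpha$-PNE with $\alpha<(1-\varepsilon)n$.*

The proof has two parts. The first lets us work with an arbitrary monotone score in place of a coverage valuation.

**Lemma 3.** *Let $m\ge2$, and let $F:2^N\to\mathbb Z_{\ge0}$ be monotone. There is a coverage valuation $v$ such that:*

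- *if $F(S)>F(T)$, then $v(S)>v(T)+B$;*
- *if $F(N\setminus\{j\})=F(N)$, then $v_N(j)=(2^m-1)B$.*

*Proof.* Let $\rho(S)=(m+1)F(S)+|S|$. This integer function strictly increases under inclusion, and $F(S)>F(T)$ implies $\rho(S)>\rho(T)$. With $C=2^m$, define
$$g(R)=C^{\rho(N)-\rho(N\setminus R)},\qquad v(S)=B\bigl(g(N)-g(N\setminus S)\bigr).$$

If $R\subsetneq T$, then $g(R)\le g(T)/C$. Therefore
$$w(T):=\sum_{R\subseteq T}(-1)^{|T\setminus R|}g(R)\ge g(T)\Bigl(1-\frac{2^m-1}{C}\Bigr)>0.$$
Möbius inversion gives $g(R)=\sum_{T\subseteq R}w(T)$. Hence $v(S)=B\sum_{T\cap S\ne\emptyset}w(T)$, which is a coverage valuation.

If $\rho(S)>\rho(T)$, then
$$v(S)-v(T)=B\bigl(C^{\rho(N)-\rho(T)}-C^{\rho(N)-\rho(S)}\bigr)\ge(C-1)B>B.$$
If $F(N\setminus\{j\})=F(N)$, then $\rho(N)-\rho(N\setminus\{j\})=1$, so $v_N(j)=(C-1)B$. ∎

The second part is the design of the score. It depends on the quantities purchased only through their numbers of digits. Cutting the spending on rival goods by a large factor then changes the digit counts only slightly. A replying vendor gives away just enough goods for this change to vanish in rounding. The same gift sets a list of parities, which make one item of the replying vendor essential and the corresponding items of its rivals irrelevant to the score.

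Let $\lambda=\lceil n/\varepsilon\rceil\ge3$. Vendor $k$ owns a *key* $y_k$ and $n$ disjoint *blocks* $A_{k,1},\dots,A_{k,n}$, each of $\lambda^{2n}-1$ further items. This is fewer than $n\lambda^{2n}$ items in all.

For an integer $q\ge0$, let $d(q)=\min\{t\in\mathbb Z_{\ge0}:q<\lambda^t\}$ be its number of digits in base $\lambda$. The function $d$ is nondecreasing and satisfies
$$d(\lambda^t-1)=t,\qquad d(\lfloor q/\lambda\rfloor)\ge d(q)-1.\tag{1}$$

**Definition 2.** For $i\in\{1,\dots,n\}$ and $S\subseteq N$, let
$$\sigma_i(S)=\sum_{k=1}^nd\bigl(|S\cap A_{k,i}|\bigr),\qquad c_i(S)=\Bigl\lfloor\frac{\sigma_i(S)}n\Bigr\rfloor,$$
$$F_i(S)=\begin{cases}c_i(S)&\text{if }y_i\in S,\\[2pt] 2\lfloor c_i(S)/2\rfloor&\text{if }y_i\notin S.\end{cases}$$
The *score* of $S$ is $F(S)=\sum_{i=1}^nF_i(S)$.

The score is monotone. Key $y_i$ adds one point when $c_i$ is odd, and nothing when $c_i$ is even.

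**Lemma 4.** *Fix a vendor $k$ and any rival prices. Vendor $k$ can price $y_k$ at $(1-\varepsilon)B$, and give away or withhold each of its other items, so that some affordable set has a higher score than every affordable set without $y_k$.*

*Proof.* Let $O=N\setminus A_k$.

*Cheap substitutes for the rivals' best offers.* For each $i$, let $T_i$ maximize $\sigma_i$ over the affordable subsets of $O$, and put $s_i=\sigma_i(T_i)$. Form $T_i'\subseteq T_i$ as follows. For each rival $l$, if $T_i$ contains $q$ items of $A_{l,i}$, keep the cheapest $\lfloor q/\lambda\rfloor$ of them. Discard everything else. There are $n-1$ rivals, so (1) gives
$$p(T_i')\le\frac B\lambda\le\frac{\varepsilon B}n,\qquad\sigma_i(T_i')\ge s_i-(n-1).\tag{2}$$

*The reply.* Choose $t_i\in\{0,\dots,2n-1\}$ so that, modulo $2n$,
$$s_i+t_i\equiv\begin{cases}2n-1&\text{if }i=k,\\ n-1&\text{if }i\ne k.\end{cases}$$
Then there are integers $z_i\ge0$ with
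$$s_i+t_i=nz_i+(n-1),\tag{3}$$
where $z_k$ is odd and every other $z_i$ is even.

Vendor $k$ offers exactly $\lambda^{t_i}-1$ items of each block $A_{k,i}$ for free. Call the set of these free items $Z$. By (1), $\sigma_i(Z)=t_i$. The vendor prices $y_k$ at $(1-\varepsilon)B$ and withholds the rest.

*Sets without the key.* Let $S$ be affordable. Then $S\cap O$ is affordable and $S\cap A_k\subseteq Z\cup\{y_k\}$. Hence $\sigma_i(S)\le s_i+t_i$, and (3) gives $c_i(S)\le z_i$ for every $i$.

If $y_k\notin S$, then $F_k(S)$ is even, so it is at most $z_k-1$. Thus every affordable set without $y_k$ has score at most $\sum_iz_i-1$.

*A better set with the key.* Let
$$S^*=Z\cup\{y_k\}\cup T_1'\cup\dots\cup T_n'.$$
By (2), it costs at most $(1-\varepsilon)B+\varepsilon B=B$. By (2) and (3),
$$\sigma_i(S^*)\ge t_i+s_i-(n-1)=nz_i,$$
so $c_i(S^*)=z_i$ for every $i$. For $i\ne k$ we have $F_i(S^*)=z_i$ because $z_i$ is even. Also $F_k(S^*)=z_k$ because $y_k\in S^*$. Hence $F(S^*)=\sum_iz_i$. ∎

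*Proof of Theorem 4.* Apply Lemma 3 to the score $F$.

For part 1, note that $d(\lambda^{2n}-2)=d(\lambda^{2n}-1)=2n$. So a set missing at most one item has $c_i=2n$ for every $i$. As $2n$ is even, the keys do not affect its score. Thus $F(N\setminus\{j\})=F(N)$, and $v_N(j)=(2^m-1)B$, for every item $j$.

For part 2, let vendor $k$ reply as in Lemma 4. For every affordable $S$ without $y_k$,
$$u_b(S^*)\ge v(S^*)-B>v(S)\ge u_b(S).$$
So every optimal purchase contains $y_k$, and vendor $k$ earns $(1-\varepsilon)B$.

Finally, revenues sum to at most $B$. At any price vector, some vendor therefore earns at most $B/n$, and it can deviate to earn $(1-\varepsilon)B$. ∎

These markets satisfy the hypotheses of Proposition 1. Letting $\varepsilon$ tend to zero gives the exact factor.

**Corollary 1.** *Fix $n\ge2$, and consider the $n$-vendor submodular markets satisfying the hypotheses of Proposition 1. The least $\alpha$ for which all of them have an $\alpha$-PNE is $n$. This holds whether or not market clearance is required, and it still holds if we admit only coverage valuations satisfying the relative valuation constraint.*

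The instability comes from the ownership structure. If the same items were sold to the same buyer by single-item vendors, there would be an exact market clearing PNE by [4, Theorem 3].

### 4.2 How Many Items Are Needed

For fixed $n$, the number of items in Theorem 4 is polynomial in $1/\varepsilon$, but the exponent grows linearly with $n$. This growth is unavoidable for part 2 of the theorem, even without submodularity.

**Theorem 5.** *Let $n\ge2$ and $0<\varepsilon<1/n$. Consider a market with a monotone valuation in which each of the $n$ vendors owns at most $h$ items. If every vendor can earn at least $(1-\varepsilon)B$ against all rival prices, then $h\ge(\varepsilon n)^{-(n-1)}$.*

*Proof.* Suppose $h(\varepsilon n)^{n-1}<1$. We build sets $T_0=\emptyset,T_1,T_2,\dots$, letting the vendors take turns in cyclic order.

At step $t$, let $k$ be the vendor whose turn it is. Each rival $l$ withholds its items outside $T_{t-1}$. If $T_{t-1}\cap A_l$ is nonempty, it spreads a total price of $B/n$ evenly over that set. Vendor $k$ replies so as to earn at least $(1-\varepsilon)B$, and $T_t$ is the resulting purchase.

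The buyer spends at most $\varepsilon B$ on the rivals, so
$$|T_t\cap A_l|\le\varepsilon n\,|T_{t-1}\cap A_l|\qquad\text{for every }l\ne k.$$
It follows that $T_{t-1}\cap A_k=\emptyset$. At $k$'s first turn this holds because $T_0$ is empty. At later turns, $n-1$ other steps have passed since its previous turn, leaving at most $h(\varepsilon n)^{n-1}<1$ of its items.

At the prices of step $t$, the set $T_{t-1}$ therefore costs at most $(1-1/n)B$ and is affordable. The buyer chooses $T_t$, which costs at least $(1-\varepsilon)B$. Hence
$$v(T_t)\ge v(T_{t-1})+(1/n-\varepsilon)B$$
for every $t$. This is impossible, since $v(T_t)\le v(N)$. ∎

For $\varepsilon\le1/n^2$, Theorem 5 gives $h\ge(1/\varepsilon)^{(n-1)/2}$, while Theorem 4 achieves $h=(1/\varepsilon)^{O(n)}$. In this range the size of the construction is optimal up to the constant in the exponent.

## 5 Conclusion and Future Work

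The equilibrium guarantee of [4] depends on each vendor holding one item. For an additive buyer, a single merger can remove every PNE, and the factor that can be guaranteed together with market clearance is exactly $2-\beta$. For a submodular buyer, even equal marginal values guarantee nothing better than the factor $n$ obtained by dividing the budget equally.

Several questions remain. If items may go unsold, our results place the best universal factor for additive buyers with $B<v(N)$ between $\sqrt2$ and $2$, and we do not know its value.

Theorem 5 applies only to markets in which *every* vendor can always capture nearly the whole budget. A lower bound on the approximation factor needs just one such vendor at each price vector, so a factor close to $n$ might be forced with far fewer items.

Our submodular construction also uses values much larger than the budget. It would be interesting to find the right factor when the two are comparable, and for narrower classes such as gross substitutes.
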